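# Almost Sure Safety of Discontinuous Systems from a Single Gradient of a Nonsmooth Barrier Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies safe control of bounded, possibly discontinuous, control-affine dynamics with a compact convex input set and a Lipschitz barrier function $h$. We give an explicit dynamic, randomized controller. It passes one look-ahead gradient of $h$ through a low-pass filter with Brownian dither, and computes the input by a projection onto the input set. The filter gain is unbounded near the boundary of the safe set. We prove that $\{h>0\}$ is invariant with probability one, for every nominal input and every Filippov solution, under a barrier condition that involves only supergradients of $h$ and one mode of the dynamics at a time. For compact sets built from unions and intersections, it suffices that each active intersection admit an inward input in each mode. The members of a union need not be compatible. For one-sided Lipschitz dynamics, which include Coulomb friction, the condition is equivalent to the non-strict viscosity barrier inequality, up to an arbitrarily small change of its linear rate. The input is continuous wherever the input matrix and the nominal input are. We also show that, at an incompatible corner of a union, no deterministic controller with continuously evolving and continuously initialized memory is safe in the sense of Filippov.

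## 1 Introduction

A union of sets that can each be kept safe can itself be kept safe: one picks a set containing the state and stays in it. This argument is of little use to a safety filter, which should let the state move among the sets, avoid combinatorial search, and produce a continuous input. Designs with these properties assume that a single input points into all the sets that meet at a corner. Under input bounds this compatibility often fails. This paper removes it, for discontinuous dynamics and for barrier functions with no structure beyond Lipschitz continuity.

*Literature review:* Quadratic programs (QPs) based on control barrier functions (CBFs) [1] were extended to nonsmooth barriers in [2]. Our starting point is the work of Alyaseen, Atanasov and Cortés [3] on piecewise continuous dynamics and nested unions and intersections. They show that a QP enforcing only the active components can have unsafe Filippov solutions. They restore safety by enforcing all components, assuming that one input points strictly inward for all active components and all active modes. Combinatorial CBFs [4] avoid the normal form used in [3]. The aggregation of safe sets in [5] gives a continuous filter under a conjunctive compatibility assumption. Switching among CBFs [6] avoids compatibility by using discrete logic and an explicit list of the sets.

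Hirsch, Fisac and Herbert [7] show, for Lipschitz dynamics, that the functions providing a barrier guarantee are exactly the viscosity CBFs. Their guarantee is realized by open-loop inputs. Feedback under conditions of this type goes back to extremal aiming and control with a guide [8], and to the sample-and-hold design of [9]. The latter is discontinuous and solves a nonconvex inf-convolution problem at each sample. Our look-ahead point and energy function come from this line of work.

That a continuous device cannot always choose between two alternatives is well known [10, 11], and noise has been injected to stabilize deterministic systems [12]. In optimization, Gaussian subgradient iterations for definable functions escape certain nonsmooth critical points at which bounded noise can remain trapped [13]. We need a finite-time estimate of this kind for an arbitrary Lipschitz function, uniform over scales and robust to an adapted perturbation of the drift.

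*Contributions:* We first introduce the *filtered-gradient QP controller*, which evaluates one gradient of $h$ at a time. For compact sets built from unions and intersections, it is safe under the compatibility assumption of [3]. Thus memory can take the place of the inactive constraints. We then show that deterministic controllers of this kind cannot dispense with compatibility.

Our main result, Theorem 4.3, is that adding dither to the filter does dispense with it. One formula, which does not involve the drift, is almost surely safe for every system and barrier function satisfying Assumption 1 below. In particular, for bounded Lipschitz dynamics with a compact convex input set, it turns every Lipschitz viscosity CBF with a linear rate into a safety filter with continuous input. The proof rests on a spectral gap for Lipschitz potentials that have no small supergradients.

The price is that the controller is dynamic, its gain is singular at the boundary, and the guarantee is almost sure and concerns the open set $\{h>0\}$.

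*Notation:* We write $|\cdot|$ for the Euclidean norm, $B_r(x)$ for a ball, $\operatorname{co}$ for the convex hull, and $\Pi_{\mathcal U}$ for the projection onto a closed convex set $\mathcal U$. The Clarke gradient of $h$ is $\partial h$. A vector $\xi$ is a *supergradient*, $\xi\in\partial^+h(y)$, if $h(z)\le h(y)+\xi\cdot(z-y)+o(|z-y|)$. Positive constants $c,C$ may change from line to line.

## 2 Problem Statement

Consider
$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U,\tag{1}$$
where $\mathcal U\subset\mathbb R^m$ is nonempty, compact and convex, and $f,G$ are measurable and bounded. Let $h:\mathbb R^n\to\mathbb R$ be 1-Lipschitz, and put
$$\mathcal C=\{h\ge0\},\qquad \Omega=\{h>0\}.$$
When $\mathcal C$ is compact, locally bounded dynamics and a locally Lipschitz $h$ can be brought to this form by rescaling $h$ and modifying the data outside a neighborhood of $\mathcal C$.

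The *modes* at $x$ are the elements of
$$\mathcal M(x)=\bigcap_{r>0}\ \bigcap_{N\text{ null}}\operatorname{cl}\{(f(z),G(z)) : z\in B_r(x)\setminus N\}.$$
This set is nonempty and compact, and $\mathcal M$ has a closed graph. For piecewise continuous dynamics, it consists of the dynamics active at $x$. Let
$$F(x,u)=\operatorname{co}\{\hat f+\hat Gu:(\hat f,\hat G)\in\mathcal M(x)\},\qquad F(x)=\operatorname{co}\bigcup_{u\in\mathcal U}F(x,u).$$
A *trajectory* is a solution of $\dot x\in F(x)$. Every Filippov solution [14] of (1), under any feedback, is a trajectory. Fix $V\ge1$ bounding all velocities in $F(x)$, and let $D=\operatorname{diam}\mathcal U$.

The controller has access to $h$, to $G$, and to a Borel function $g$ with $|g|\le1$ and $g=\nabla h$ almost everywhere. If $h$ is built from smooth components, $g$ can return the gradient of any active one.

**Problem 1.** Given a nominal input $v(t)\in\mathcal U$ and a threshold $\varepsilon\in(0,1]$, find a controller that

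1. evaluates $g$ at a single point at each instant,
2. solves a feasible convex program whose solution equals $v$ when $h(x)\ge\varepsilon$ and is continuous wherever $G$ and $v$ are, and
3. keeps the state in $\Omega$.

## 3 Sufficient Conditions for Safe Control

Define
$$H^-(x,\xi)=\min_{(\hat f,\hat G)\in\mathcal M(x)}\max_{u\in\mathcal U}\xi\cdot(\hat f+\hat Gu),\qquad H^+(x,\xi)=\max_{w\in F(x)}\xi\cdot w.$$
Both are $V$-Lipschitz in $\xi$. In $x$, the first is lower and the second upper semicontinuous. They coincide where the dynamics is continuous.

**Assumption 1 (Upwind Barrier Condition).** There are $a\in\mathbb R$ and $\rho,s_0>0$ such that
$$H^-(x,\xi)\ge-a\,h(y)$$
whenever $0<h(y)\le s_0$, $\xi\in\partial^+h(y)$, $0<\lambda\le h(y)^2$, and $|x-(y-\lambda\xi)|\le\rho\lambda h(y)$.

Thus the dynamics is tested slightly on the less safe side of $y$. The input may depend on the supergradient and on the mode. Nothing is required where $\partial^+h(y)$ is empty, as on the ridge of a transversal union.

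A stronger condition is the *strict condition*: for some $\eta,s_0>0$,
$$H^-(x,\xi)\ge\eta\quad\text{whenever } 0<h(y)\le s_0,\ \ \xi\in\partial^+h(y),\ \ |x-y|\le s_0.\tag{2}$$
After shrinking $s_0$, it implies Assumption 1 with $a=-1$ and $\rho=1$.

We first consider sets in the normal form of [3]. Near $\mathcal C$, let
$$h=\max_{\ell\in\mathcal L}h^\ell,\qquad h^\ell=\min_{i\in\mathcal I^\ell}h_i,\tag{3}$$
with finitely many $C^1$ components $h_i$.

**Proposition 3.1 (Unions Need No Compatibility).** *Let $\mathcal C$ be compact and let (3) hold. Suppose that for each $\bar x$ with $h(\bar x)=0$, each $\ell$ with $h^\ell(\bar x)=0$, and each $(\hat f,\hat G)\in\mathcal M(\bar x)$, there is $u\in\mathcal U$ with*
$$\nabla h_i(\bar x)\cdot(\hat f+\hat Gu)>0\quad\text{for all } i\in\mathcal I^\ell\text{ with }h_i(\bar x)=0.$$
*Then (2) holds.*

*Proof.* Otherwise there are $x_k,y_k\to\bar x$ with $h(\bar x)=0$, supergradients $\xi_k\in\partial^+h(y_k)$, and modes $(f_k,G_k)\in\mathcal M(x_k)$ such that $\max_u\xi_k\cdot(f_k+G_ku)<1/k$. Passing to a subsequence, $\xi_k\to\xi$, the modes converge to some $(\hat f,\hat G)\in\mathcal M(\bar x)$, and $h(y_k)=h^\ell(y_k)$ for a fixed $\ell$.

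Since $h^\ell\le h$, we have
$$\xi_k\in\partial^+h^\ell(y_k)=\operatorname{co}\{\nabla h_i(y_k): i\in\mathcal I^\ell,\ h_i(y_k)=h(y_k)\}.$$
Hence $\xi\in\operatorname{co}\{\nabla h_i(\bar x): i\in\mathcal I^\ell,\ h_i(\bar x)=0\}$. The hypothesis gives $u$ with $\xi\cdot(\hat f+\hat Gu)>0$, a contradiction. ∎

The feasibility theorem of [3] asks for one input serving all these $\ell$ and all these modes at once.

We next compare Assumption 1 with the viscosity barrier inequality,
$$H^+(y,\xi)\ge-a\,h(y)\quad\text{whenever }0<h(y)\le s_0,\ \xi\in\partial^+h(y).\tag{4}$$
For Lipschitz dynamics this is the condition of [7], with a linear rate, near the boundary. The dynamics is *one-sided Lipschitz* if, for some $L\ge0$,
$$(y-x)\cdot(w-w')\le L|y-x|^2\tag{5}$$
for all $x,y\in\Omega$, $u\in\mathcal U$, $w\in F(y,u)$ and $w'\in F(x,u)$. This holds if $G$ is Lipschitz and $f$ is a Lipschitz map minus a subgradient of a convex function, as with Coulomb friction.

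**Proposition 3.2 (Sharpness for One-Sided Lipschitz Dynamics).**

(i) *If from every $y$ with $0<h(y)\le s_0$ some trajectory satisfies $h(x(t))\ge e^{-at}h(y)$ for small $t$, then (4) holds. Assumption 1 also implies (4).*

(ii) *Under (5), inequality (4) with rate $a_0$ implies Assumption 1 with every rate $a>a_0$.*

*Proof.* (i) Along such a trajectory,
$$-ah(y)t-o(t)\le h(x(t))-h(y)\le\xi\cdot(x(t)-y)+o(t)\le tH^+(y,\xi)+o(t).$$
For the second claim, take $x=y-\lambda\xi$, let $\lambda\to0$, and use $H^-\le H^+$ and upper semicontinuity.

(ii) Take $\rho=(a-a_0)/(4V)$. Shrink $s_0$ so that $s_0<1/2$, $\rho s_0\le1$ and $8Ls_0\le a-a_0$. For $x,y,\xi,\lambda$ as in Assumption 1, write $y-x=\lambda(\xi+e)$ with $|e|\le\rho h(y)$. Then $|y-x|\le2h(y)^2<h(y)$, so $x\in\Omega$.

By (4), there are $u\in\mathcal U$ and $w\in F(y,u)$ with $\xi\cdot w\ge-a_0h(y)$. For any $w'\in F(x,u)$, (5) gives $(\xi+e)\cdot(w-w')\le4L\lambda$. Therefore
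$$\xi\cdot w'\ge-a_0h(y)-2V\rho h(y)-4Lh(y)^2\ge-a\,h(y).\qquad∎$$

So, under (5), Assumption 1 holds as soon as the barrier inequality can be enforced by any means, even with a favorable choice among Filippov solutions.

## 4 Safe Control of Discontinuous Control-Affine Dynamics

### 4.1 Filtered-Gradient QP Controller

The controller has a state $p\in\mathbb R^n$, with $|p(0)|\le1$, which estimates a supergradient. For $x\in\Omega$, define
$$S=\min\{h(x),1\},\qquad y=x+S^3p,\qquad \mu=\max\{S^{-2}-\varepsilon^{-2},0\}.$$
The input is
$$u=\operatorname*{arg\,min}_{u\in\mathcal U}\ \tfrac12|u-v|^2-\mu\,p\cdot G(x)u\;=\;\Pi_{\mathcal U}\big(v+\mu\,G(x)^\top p\big).\tag{6}$$
This program is always feasible, and it is a QP when $\mathcal U$ is a polytope. Its solution equals $v$ when $h(x)\ge\varepsilon$. Since $\Pi_{\mathcal U}$ is nonexpansive, the solution is locally Lipschitz in $(h(x),G(x),p,v)$. Hence item 2 of Problem 1 holds whenever $p$ evolves continuously.

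The Filippov inclusion of the plant under (6) is
$$\dot x\in\operatorname{co}\big\{\hat f+\hat G\,\Pi_{\mathcal U}(v+\mu\hat G^\top p):(\hat f,\hat G)\in\mathcal M(x)\big\}.\tag{7}$$
If $S\le\varepsilon/2$, then $\mu\ge1/(2S^2)$. Comparing the minimizer in (6) with a maximizer of $p\cdot\hat Gu$, mode by mode, shows that every velocity in (7) satisfies
$$p\cdot\dot x\ge H^-(x,p)-D^2S^2.\tag{8}$$

The filtered-gradient controller fixes $q\ge5$ and updates $p$ by
$$\dot p=S^{-q-1}\big(g(y)-p\big).\tag{9}$$
The Filippov solutions of (9) satisfy $\dot p\in S^{-q-1}(\partial h(y)-p)$. Our analysis uses the energy
$$E=h(y)-\tfrac12S^3|p|^2,$$
which satisfies
$$|E-h(x)|\le4S^3\quad\text{if }|p|\le2.\tag{10}$$

**Proposition 4.1 (Safety Under Compatibility).** *Let $\mathcal C$ be compact and let (3) hold. Suppose that $H^-(\bar x,\xi)>0$ whenever $h(\bar x)=0$ and $\xi\in\partial h(\bar x)$. Then there is $s_*>0$ such that all Filippov solutions of (7), (9) starting in $\Omega$ satisfy $h(x(t))\ge\frac12\min\{s_*,h(x(0))\}$.*

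*Proof.* The bound $|p|\le1$ is preserved. By compactness and semicontinuity, there is $\eta>0$ with $H^-(x,\xi)\ge\eta$ for all $\xi\in\partial h(y)$ when $S$ is small.

Two Lipschitz functions of time have equal derivatives almost everywhere on the set where they agree. Applying this to $h\circ y$ and each $h_i\circ y$ gives $\frac d{dt}h(y)=\xi\cdot\dot y$ for all $\xi\in\partial h(y)$, at almost every time. Choose the $\xi$ for which $\dot p=S^{-q-1}(\xi-p)$. By (8),
$$\begin{aligned}\dot E&=\xi\cdot\dot x+S^{2-q}|\xi-p|^2+O(S^2)\\&\ge\eta-2V|\xi-p|+S^{2-q}|\xi-p|^2-O(S^2)\ \ge\ \eta-V^2S^{q-2}-O(S^2).\end{aligned}$$
Thus $E$ increases while $S\le s_*$, for $s_*$ small. The claim follows from (10). ∎

The assumption of [3], imposed on $\{h=0\}$, implies the hypothesis of Proposition 4.1. The next result, a version of the obstruction in [10, 11], shows that some compatibility is unavoidable for deterministic controllers of this kind.

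**Proposition 4.2 (Deterministic Controllers Need Compatibility).** *Near $\bar x$, let $h=\max\{h_1,h_2\}$, where $h_1,h_2$ are $C^1$, vanish at $\bar x$, and have independent gradients there. Suppose that $\psi=\sigma_1h_1+\sigma_2h_2$ satisfies $H^+(\bar x,\nabla\psi(\bar x))<0$ for some $\sigma_1,\sigma_2>0$.*

*Consider a closed loop $(\dot x,\dot z)\in\mathcal F(x,z)$ on an open subset of $\mathbb R^n\times\mathbb R^k$. Let $\mathcal F$ be upper semicontinuous with nonempty compact convex values, whose $x$-components lie in $F(x)$. Let $z(0)$ be a continuous function of $x(0)\in\Omega$. Then some maximal solution with $x(0)\in\Omega$ leaves $\mathcal C$ or ceases to exist in finite time.*

*Proof.* Choose a ball $B$ around $\bar x$ on which $h=\max\{h_1,h_2\}$ and $\dot\psi\le-c<0$ along all trajectories. Choose $\bar t>0$ so that trajectories from the concentric half ball stay in $B$ on $[0,\bar t]$.

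The set $B\cap\mathcal C\cap\{\psi<0\}$ is the union of two disjoint, relatively closed sets, $A_1$ where $h_1\ge0$ and $A_2$ where $h_2\ge0$. Using $h_1,h_2$ as coordinates, choose an arc in $\Omega$, inside the half ball, that joins $A_1$ to $A_2$ and on which $\psi<c\bar t$.

Suppose that all solutions from this arc exist and remain in $\mathcal C$ on $[0,\bar t]$. Their attainable sets are compact, connected, and upper semicontinuous in the initial state [14, §7], [15, Ch. 2]. So the set of all their positions at time $\bar t$ is connected, and it lies in $A_1\cup A_2$. But solutions from the two endpoints remain in $A_1$ and $A_2$, respectively. This is a contradiction. ∎

### 4.2 Dithered Filtered-Gradient QP Controller

We keep (6) and replace (9) by
$$dp=S^{-q-1}\big(g(x+S^3p)-p\big)\,dt+\sqrt{2S^q}\,dW,\tag{11}$$
where $W$ is an $n$-dimensional Brownian motion. The dither enters only the controller state, and it vanishes at the boundary.

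A *solution up to a stopping time $\zeta$* consists of a filtered probability space carrying $W$, a progressively measurable nominal input $v$, and a continuous adapted process $(x,p)$ in $\Omega\times\mathbb R^n$. The process satisfies (7) and (11) on $[0,\zeta]$ and is constant afterward. Both $v$ and the velocity selected in (7) may depend on the entire past, including the dither.

**Theorem 4.3 (Dithered Controller Is Almost Surely Safe).** *Let Assumption 1 hold with rate $a$, let $q\ge n+5$, and let $b>a$ with $b\ge0$. Alternatively, let (2) hold, and let $q\ge5$ and $b=0$. There are $c,C,s_*>0$ such that the following hold for all $x(0)\in\Omega$ and $|p(0)|\le1$.*

(i) *For every solution, every $\bar t\ge0$, and every $0<s\le\min\{s_*,h(x(0))\}$,*
$$\mathbb P\Big(h(x(t))\ge\tfrac12se^{-bt}\text{ for all }t\le\bar t\Big)\ge1-C(1+\bar t)e^{-c/s}.\tag{12}$$

(ii) *A process that satisfies (7) and (11) until $x$ first reaches $\{h=0\}$ almost surely never reaches it.*

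(iii) *If $v$ is a continuous function of $(t,x)$, then for every $\bar t$ there is a solution with $\zeta=\bar t$.*

The idea is that $y$ performs a fast noisy ascent of $h(y)-|y-x|^2/(2S^3)$. If $p$ is close to a supergradient of $h$ at a point near $y$, then Assumption 1 controls the motion of $x$. If it is not, the ascent increases $E$ faster than the plant can decrease it. Without dither this second statement fails, because the ascent can stall on a ridge.

We begin by bounding the controller state. Below, constants depend only on $n,q,V,D,\varepsilon,b$ and the constants in Assumption 1 or (2). Note that $S$ is $V$-Lipschitz in time.

**Lemma 4.4 (Bounds on the Filter State).** *For every solution, all small $s$, and all $j\ge2$,*
$$\mathbb P\big(\exists t\le\bar t: h(x(t))\le s,\ |p(t)|\ge2\big)\le C(1+\bar t)e^{-c/s},$$
$$\mathbb P\Big(\sup_{t\le\bar t}|p(t)|\ge j\Big)\le C(1+\bar t)e^{-j^2/8}.$$

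*Proof.* For a small constant $s_1$, put
$$\omega=\frac{s_1}{8\min\{S,s_1\}},\qquad\gamma=S^{-q-1},\qquad\Psi=e^{\omega(|p|^2-3)}.$$
Then $\omega\ge1/8$, $\omega S^q\le1/8$, and $\gamma\ge1$. Since $2p\cdot(g-p)\le1-|p|^2$, Itô's formula bounds the drift of $\Psi$ by $\omega\Psi J$, where
$$J=\gamma(1-|p|^2)+2nS^q+\tfrac12|p|^2+\frac VS(|p|^2+3)\mathbf 1_{\{S\le s_1\}}.$$

If $S>s_1$, then $J\le\gamma(1+2n-|p|^2/2)$. This is positive only for bounded $p$, and there the drift is bounded.

If $S\le s_1$ and $s_1$ is small, then $J\le\gamma(5-3|p|^2)/4$. This is negative for $|p|^2\ge2$. For $|p|^2\le2$ the drift is at most $2\omega\gamma e^{-\omega}$, which is bounded because $\gamma=(8\omega/s_1)^{q+1}$.

Hence $\Psi-Ct$ is a local supermartingale with $\Psi(0)\le1$, and $\mathbb P(\sup_{t\le\bar t}\Psi\ge A)\le(1+C\bar t)/A$. The two events force $\Psi\ge e^{s_1/(8s)}$ and $\Psi\ge e^{(j^2-3)/8}$, respectively. ∎

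The main estimate concerns short time windows. For a stopping time $t_0$ at which $s:=h(x(t_0))$ is small, set
$$\kappa=s^q,\qquad\theta=s^{2q+1},\qquad r=s^{2q+4},\qquad T=s^{-q-1},$$
and define the clock
$$\tau(t)=r^{-2}\int_{t_0}^tS^{q+6}\,dt'.$$
The *window* starting at $t_0$ ends at the time $t_1$ with $\tau(t_1)=T$. On $[t_0,t_0+2\theta]$ we have $S/s=1+O(s^{2q})$, and $r^2T=s^{q+6}\theta$. Therefore
$$\theta/2\le t_1-t_0\le2\theta.$$

**Lemma 4.5 (Energy Over One Window).** *Under the hypotheses of Theorem 4.3, there are $c,s_*>0$ such that, on the event $\{s\le s_*,\ |p(t_0)|\le2\}$,*
$$\mathbb P\big(t_1\le\zeta\text{ and }E(t_1)<e^{-b(t_1-t_0)}E(t_0)\ \big|\ \mathcal F_{t_0}\big)\le e^{-c/s}.$$

*Proof.* We condition on $\mathcal F_{t_0}$, and use subscripts 0 and 1 for values at $t_0$ and $t_1$. Throughout, $s$ is sufficiently small.

**Step 1: Size of the motion.** Let $N(t)=\int_{t_0}^t\sqrt{2S^q}\,dW$. Each coordinate of $N$ has quadratic variation at most $8s^{3q+1}$ on the window. By the exponential martingale inequality,
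$$\mathbb P\Big(\sup_{[t_0,t_1]}|N|\ge\kappa\Big)\le2n\,e^{-T/(16n)}.\tag{13}$$
Let $t_*$ be the earliest of $t_1$, $\zeta$, and the first time at which $|N|=\kappa$.

While $|p|\le3$, the drift in (11) moves $p$ by at most $2s^{-q-1}\cdot4\cdot2\theta=16\kappa$. So $|p|<3$ on $[t_0,t_*]$, and on this interval
$$|p-p_0|\le17\kappa,\qquad|x-x_0|\le2V\theta,\qquad|y-y_0|\le Cs^{q+3}=Rr,\tag{14}$$
where $R=CT$.

**Step 2: Rescaling.** The look-ahead point satisfies
$$dy=\big[\dot x+3S^2\dot Sp+S^{2-q}(g(y)-p)\big]dt+\sqrt2\,S^{3+q/2}\,dW.$$
Put $Y=(y-y_0)/r$ and
$$\phi(z)=\frac{h(y_0+rz)-h(y_0)}r-p_0\cdot z,\qquad\nabla\phi(z):=g(y_0+rz)-p_0.$$
The function $\phi$ is 3-Lipschitz and $\phi(0)=0$. By the time-change theorem for continuous martingales [16, Ch. 3], in the clock $\tau$ and up to $\nu=\tau(t_*)$,
$$dY=(\nabla\phi(Y)+e)\,d\tau+\sqrt2\,dB.$$
Here $B$ is a Brownian motion and
$$e=(p_0-p)+\big((s/S)^{2q+4}-1\big)(g(y)-p)+rS^{-q-6}(\dot x+3S^2\dot Sp).$$
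Thus $|e|\le\bar e:=Cs^{q-2}$, and $\bar e^2T=O(s^{q-5})=O(1)$.

**Step 3: Energy balance.** Suppose that $t_*=t_1$. Expanding $y=x+S^3p$ gives the identity
$$E_1-E_0=r\phi(Y_T)+p_0\cdot(x_1-x_0)+\tfrac12(S_1^3-s^3)|p_0|^2-\tfrac12S_1^3|p_1-p_0|^2.$$
By (14) and $s^3\kappa^2=s^2\theta$,
$$E_1-E_0\ge r\phi(Y_T)+p_0\cdot(x_1-x_0)-Cs^2\theta.\tag{15}$$

**Step 4: Two cases.** Suppose first that Assumption 1 is in force. Let $\delta=c_0s$, where $c_0=\min\{\rho/6,(b-a)/(4V)\}$.

*Case A: there are $y'$ with $|y'-y_0|\le(5R+1)r$ and $\xi\in\partial^+h(y')$ with $|\xi-p_0|\le2\delta$.*

We have $h(y')=s+O(s^3)$. On the window,
$$|x-(y'-s^3\xi)|\le|x-x_0|+|y_0-y'|+s^3|\xi-p_0|\le3c_0s^4\le\rho s^3h(y').$$
Assumption 1 with $\lambda=s^3$ gives $H^-(x,\xi)\ge-as-O(s^3)$. By (8) and (14),
$$p_0\cdot\dot x\ge H^-(x,\xi)-2V\delta-O(s^2)\ge-\tfrac{a+b}2\,s-O(s^2).\tag{16}$$

Apply Lemma A.2 with $\Lambda=0$ and $\beta=-1/s$. Outside an event of probability $CR^{n/4}e^{-1/(4s)}$, if $t_*=t_1$ then $r\phi(Y_T)\ge-r/s=-s^2\theta$. In that event (10), (15) and (16) give
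$$E_1-e^{-b(t_1-t_0)}E_0\ge\big(\tfrac{b-a}2-Cs\big)\,s\,(t_1-t_0)\ge0.$$

*Case B: there is no such pair.*

Then $\phi$ has no supergradient of norm at most $2\delta$ in the closed ball of radius $5R+1$. For $|z|\le5R$, maximize $z'\mapsto\phi(z')-\delta|z'-z|^2$ over $|z'-z|\le1$. An interior maximizer would have the supergradient $2\delta(z'-z)$, which is excluded. So the maximizer lies on the sphere, and $\phi(z')\ge\phi(z)+\delta$. (A similar step is used in [13].)

Define
$$\tilde\phi(z)=\max\{\phi(z),\,5(|z|-2R)\}.$$
This function is 5-Lipschitz. It equals $\phi$ for $|z|\le5R/4$, and it equals the second term for $|z|\ge5R$. Where the second term attains the maximum, a unit radial step increases it by 5. Hence $\tilde\phi$ satisfies the hypothesis of Lemma A.1 on all of $\mathbb R^n$, and that lemma gives the constant $\Lambda=c_1s^{n+2}$ with $c_1>0$.

Since $|Y|\le R$ up to time $\nu$, we may apply Lemma A.2 to $\tilde\phi$ with $\beta=\Lambda T$. As $q\ge n+5$, we have $\Lambda T\ge c_1/s$. Outside an event of probability $CR^{n/4}e^{-c_1/(4s)}$, if $t_*=t_1$ then
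$$r\phi(Y_T)\ge r\Lambda T=c_1s^{n+4-q}\theta\ge c_1\theta/s.$$
Now (15) gives $E_1-E_0\ge(c_1/s-C)\theta>0$, which suffices because $b\ge0$.

Finally, suppose that (2) holds and $q\ge5$. Take the constant $\delta=\min\{1,\eta/(8V)\}$. In Case A, (16) is replaced by $p_0\cdot\dot x\ge\eta/2$, so $E_1>E_0$. In Case B, $\Lambda$ is a positive constant and $r\Lambda T=\Lambda s^{2-q}\theta$, so again $E_1>E_0$. The exceptional probabilities have the same form as before.

Since $R$ is a polynomial in $1/s$, adding (13) to the exceptional probabilities proves the lemma. ∎

*Proof of Theorem 4.3.* (i) Start a window at the first time that $h(x)\le s$. When a window ends, start the next one at the first time, possibly immediately, that $h(x)\le s$. Denote the windows by $[t_k,t_k']$, and put $s_k=h(x(t_k))\le s$.

Call window $k$ *bad* if $t_k\le\bar t$, $|p(t_k)|\le2$, and the event in Lemma 4.5 occurs for it. Because $t_k'-t_k\ge s_k^{2q+1}/2$,
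$$e^{-c/s_k}\le Ce^{-c/(2s)}(t_k'-t_k).$$
The windows starting by time $\bar t$ have disjoint interiors and lie in $[0,\bar t+1]$. Summing Lemma 4.5 over $k$ shows that the probability of a bad window is at most $C(1+\bar t)e^{-c/(2s)}$. Exclude this event and the first event of Lemma 4.4.

We claim that $E(t_k)\ge\frac34se^{-bt_k}$ whenever $t_k\le\min\{\bar t,\zeta\}$. If $s_k=s$, this follows from (10). If $s_k<s$, then $k\ge2$ and $t_k=t_{k-1}'$, so it follows by induction because window $k-1$ is not bad.

By (10) and $S/s_k=1+O(s_k^{2q})$, we obtain $h(x(t))\ge\frac12se^{-bt}$ throughout each such window. Their lengths are therefore bounded below, so there are finitely many of them. Outside the windows $h(x)\ge s$, and after $\zeta$ the state is constant. This proves (12).

(ii) Fix $\bar t$ and $s$ as in (i). Stop the process when $h(x)$ reaches a level below $\frac12se^{-b\bar t}$. The stopped process is a solution, so this level is reached by time $\bar t$ with probability at most $C(1+\bar t)e^{-c/s}$. Let $s\to0$, and then $\bar t\to\infty$.

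(iii) This is proved in Appendix B. ∎

The theorem also applies to sets for which no barrier function is given.

**Corollary 4.6 (Arbitrary Robustly Viable Sets).** *Let $\mathcal K$ be nonempty and closed, let $h=r_0-\operatorname{dist}(\cdot,\mathcal K)$ with $r_0>0$, and let (5) hold. Suppose that there is $\eta>Lr_0$ such that, for every constant $d$ with $|d|\le\eta$, from every point of $\mathcal K$ some solution of $\dot x\in F(x)+d$ stays in $\mathcal K$ for a positive time. Then Theorem 4.3 applies with $q\ge n+5$ and $b=0$. In particular, the open $r_0$-neighborhood of $\mathcal K$ is almost surely invariant.*

*Proof.* Let $0<h(y)\le r_0/2$ and $\xi\in\partial^+h(y)$, and let $\pi$ be a point of $\mathcal K$ nearest to $y$. The function $r_0-|\cdot-\pi|$ touches $h$ from below at $y$, so $\xi=(\pi-y)/|\pi-y|$.

Take a solution from $\pi$ that stays in $\mathcal K$ with $d=-\eta\xi$. From $|x(t)-y|\ge|\pi-y|$ we get $\xi\cdot(x(t)-\pi)\ge-O(t^2)$, and hence $H^+(\pi,\xi)\ge\eta$. By (5), $H^+(y,\xi)\ge\eta-Lr_0>0$. Thus (4) holds with a negative rate, and Proposition 3.2(ii) applies. ∎

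**Remark 4.7 (Scope).** The exponents in (11) are chosen for the proof, and we make no claim of numerical efficiency. The constants may deteriorate rapidly with $n$, and sampled implementations are not analyzed. Without (5), we prove only that Assumption 1 is sufficient. Hybrid controllers such as [6] also escape Proposition 4.2. The controller (6), (11) does so without discrete logic, a list of components, or an inner nonconvex optimization.

## 5 Application to Multi-Agent Control with a Shared Input Budget

Consider $n$ agents with scalar states and dynamics $\dot x_i=f_i(x)+u_i$. The drifts are arbitrary measurable functions with
$$-\beta\le f_i\le-\alpha,\qquad 0<\alpha\le\beta<1.$$
At least $k$ agents must keep $x_i>0$, and the agents share the input set
$$\mathcal U=\Big\{u\in[0,1]^n:\sum_iu_i\le k\Big\}.$$

Let $h(x)$ be the $k$-th largest coordinate of $x$. Its normal form (3) has $\binom nk$ terms. At the origin, the assumption of [3] requires $u_i>\alpha$ for every $i$, which is impossible when $n\alpha\ge k$.

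If $k=1$, $n\ge2$ and $\alpha>1/2$, consider a point where $x_1=x_2=0$ and the other coordinates are negative. There $\psi=x_1+x_2$ satisfies $\dot\psi\le1-2\alpha<0$. Proposition 4.2 therefore rules out every deterministic controller of the class it describes.

On the other hand, let $I$ index $k$ largest coordinates of a point $y$. As in Proposition 3.1, any $\xi\in\partial^+h(y)$ is a convex combination of the coordinate vectors indexed by $I$. Taking $u$ to be the indicator vector of $I$ gives $H^-(x,\xi)\ge1-\beta$ for every $x$.

So (2) holds, and Theorem 4.3 applies with $q=5$ and $b=0$. Evaluating $g$ means finding the $k$-th largest coordinate of $y$. Since $G$ is constant, the input is continuous in time whenever the nominal input is, despite the discontinuous drifts. The nominal input is left unchanged while $k$ agents have $x_i\ge\varepsilon$, so the group of agents that meets the requirement is free to change.

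## 6 Conclusions

We have shown that a filtered and dithered gradient suffices to enforce a Lipschitz barrier almost surely, for bounded measurable control-affine dynamics under the upwind condition. The resulting convex controller needs no compatibility across unions or across modes. For one-sided Lipschitz dynamics, its hypothesis matches the necessary viscosity inequality up to an arbitrarily small change of rate. Natural next questions are the smallest admissible gain exponent, guarantees under sampling, and a necessary and sufficient condition for discontinuities that violate (5).

## Appendix A: Noisy Ascent of Lipschitz Functions

In this appendix, constants depend only on $n$. The first proof uses the method of canonical paths [17], with paths that run uphill to infinity.

**Lemma A.1 (Spectral Gap).** *Let $\phi:\mathbb R^n\to\mathbb R$ be 5-Lipschitz and let $\delta\in(0,1]$. Suppose that for each $z$ there is $z'$ with $|z'-z|\le1$ and $\phi(z')\ge\phi(z)+\delta$. Then, with $\Lambda=c\,\delta^{n+2}\le1$,*
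$$\Lambda\int\psi^2e^\phi\le\int|\nabla\psi|^2e^\phi\qquad\text{for all }\psi\in C_c^\infty(\mathbb R^n).\tag{17}$$

*Proof.* Let $m(z)$ be the mean of $\psi$ on $B_{\sqrt n}(z)$, and let $I(z)=\int_{B_{\sqrt n+1}(z)}|\nabla\psi|^2$. The Poincaré inequality on a ball gives, for $|z'-z|\le1$,
$$|m(z)-m(z')|^2\le CI(z),\qquad\int_{B_{\sqrt n}(z)}\psi^2\le C\big(m(z)^2+I(z)\big).$$

For $z\in\mathbb Z^n$, iterate the hypothesis to obtain a chain $z_0=z,z_1,\dots$ with steps of length at most 1 and $\phi(z_k)\ge\phi(z)+k\delta$. Then $|z_k|\to\infty$, so $m(z_k)=0$ for large $k$. Telescoping and the Cauchy–Schwarz inequality give
$$m(z)^2\le C\Big(\sum_{k\ge0}I(z_k)^{1/2}\Big)^2\le\frac C\delta\sum_{k\ge0}e^{k\delta/2}I(z_k).$$

We have $e^{\phi(z)}\le e^{-k\delta}e^{\phi(z_k)}$, and $\phi$ has bounded oscillation on balls of radius $\sqrt n+1$. Therefore
$$\int_{B_{\sqrt n}(z)}\psi^2e^\phi\le\frac C\delta\sum_{k\ge0}e^{-k\delta/2}\int_{B_{k+\sqrt n+1}(z)}|\nabla\psi|^2e^\phi.$$

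Sum over $z\in\mathbb Z^n$. The balls on the left cover $\mathbb R^n$. For each $k$, a point belongs to at most $C(k+1)^n$ of the balls on the right. Since $\sum_k(k+1)^ne^{-k\delta/2}\le C\delta^{-n-1}$, (17) follows. ∎

**Lemma A.2 (Ascent Estimate).** *Let $\phi$ be 5-Lipschitz with $\phi(0)=0$, and let (17) hold with some $\Lambda\in[0,1]$. Let $\nabla\phi$ be a Borel version of its gradient, bounded by 5. Let $T,R\ge1$, and let $\nu\le T$ be a stopping time. Suppose that $Y_0=0$ and*
$$dY=(\nabla\phi(Y)+e)\,d\tau+\sqrt2\,dB\quad\text{on }[0,\nu],$$
*where $e$ is progressively measurable and $|e|\le\bar e$. Then, for every $\beta\in\mathbb R$,*
$$\mathbb P\big(\nu=T,\ |Y_T|\le R,\ \phi(Y_T)\le\beta\big)\le CR^{n/4}\exp\Big(\frac\beta4-\frac{\Lambda T}2+\frac{\bar e^2T}4\Big).$$

*Proof.* Let $A$ be the event in question, and let $Z=\{z:|z|\le R,\ \phi(z)\le\beta\}$. Extend $Y$ after $\nu$ by the increments of $\sqrt2B$.

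Girsanov's theorem [16, Ch. 3] gives a measure $\mathbb Q$ that removes the drift $e$ on $[0,\nu]$. It satisfies $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{\bar e^2T/2}$, so
$$\mathbb P(A)\le e^{\bar e^2T/4}\,\mathbb Q(A)^{1/2}.\tag{18}$$
A second change of measure adds the drift $\nabla\phi(Y)$ on $(\nu,T]$. It does not change the probability of $A$, because $A\in\mathcal F_\nu$. Hence $\mathbb Q(A)\le P_T\mathbf 1_Z(0)$, where $P_\tau$ is the transition semigroup of $dY=\nabla\phi(Y)\,d\tau+\sqrt2\,dB$. The law of this diffusion is unique, and is given by its Girsanov density on Wiener space.

Suppose first that $\phi$ is smooth with bounded derivatives. Then $P_\tau$ is the symmetric semigroup on $L^2(e^\phi)$ associated with the closure of the form on the right of (17) [18, Ch. 3]. Its operator norm is therefore at most $e^{-\Lambda\tau}$.

The Girsanov density at time 1 has second moment at most $e^{25/2}$. Also, the density of $\sqrt2B_1$ is at most $Ce^{-5|z|}\le Ce^{\phi(z)}$. By the Cauchy–Schwarz inequality, $P_1\psi(0)\le C\|\psi\|_{L^2(e^\phi)}$ for every $\psi\ge0$. Taking $\psi=P_{T-1}\mathbf 1_Z$,
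$$P_T\mathbf 1_Z(0)\le Ce^{-\Lambda(T-1)}\Big(\int_Ze^\phi\Big)^{1/2}\le CR^{n/2}e^{\beta/2-\Lambda T}.\tag{19}$$

For general $\phi$, apply the first inequality in (19) to mollifications $\phi_j$, keeping $Z$ fixed. They converge uniformly to $\phi$, so they satisfy (17) with constants tending to $\Lambda$. Their gradients converge boundedly and almost everywhere to $\nabla\phi$. Thus their Girsanov densities converge in probability and, having mean one, in $L^1$. So (19) passes to the limit. Combining it with (18) completes the proof. ∎

## Appendix B: Existence of Solutions

We prove Theorem 4.3(iii) by first omitting the drift in (11) and then restoring it.

**Step 1: No drift in the filter.** Extend the right side of (7) to $x\notin\Omega$ by the closed ball of radius $V$. The resulting map of $(t,x,p)$ is bounded and upper semicontinuous, with nonempty compact convex values. Extend $\sigma(x)=\sqrt{2S^q}$ by zero outside $\Omega$; this function is Lipschitz.

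Construct Euler polygons $x_j$ with mesh $1/j$, using a Borel selection of the extended map, together with $p_j=p(0)+\int\sigma(x_j)\,dW$. The $x_j$ are $V$-Lipschitz, so the pairs $(x_j,W)$ are tight. By Skorokhod's representation theorem, a subsequence can be realized so that it converges uniformly on $[0,\bar t]$, almost surely.

Independence of the increments of $W$ from the past is preserved in the limit. So the limiting $W$ is a Brownian motion for the filtration generated by $(x,W)$. Integration by parts shows that $p_j$ converges uniformly to $p=p(0)+\int\sigma(x)\,dW$. The convergence theorem for differential inclusions [15, Ch. 1] shows that $x$ satisfies the extended inclusion.

**Step 2: Restoring the drift.** Let $\zeta_j$ be the first time that $h(x)\le1/j$ or $|p|\ge j$, for $j$ large. Up to $\zeta_j$, the process
$$d=S^{-q-1}(g(y)-p)/\sigma(x)$$
is bounded. Let $Z_j$ be the stochastic exponential of $\int d\cdot dW$ at time $\min\{\zeta_j,\bar t\}$. Under $\mathbb Q_j=Z_j\mathbb P$, the stopped process is a solution of (7), (11). Theorem 4.3(i) and Lemma 4.4 therefore give $\mathbb Q_j(\zeta_j\le\bar t)\to0$.

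The variables $Z_j\mathbf 1_{\{\zeta_j>\bar t\}}$ increase to a limit $Z_\infty$, which thus has mean one. Moreover, $Z_j\to Z_\infty$ in $L^1$. Hence $\mathbb Q=Z_\infty\mathbb P$ agrees with $\mathbb Q_j$ on $\mathcal F_{\min\{\zeta_j,\bar t\}}$, and $\mathbb Q$-almost surely $\zeta_j>\bar t$ for some $j$. By Lévy's characterization, $W-\int d\,dt$ is a Brownian motion on $[0,\bar t]$ under $\mathbb Q$. This gives the required solution. ∎
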